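# Coverage after Perturbation Characterizes the Extrapolation of Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perturbed language model predicts the next token from a randomly edited copy of its prefix. We determine when such models extrapolate from a training distribution to a test distribution, with no assumption on either distribution or on the base model. For random replacement, deletion, insertion and synonym substitution, test error is at most $K$ times training error, up to a vanishing term, exactly when the perturbed test distribution is asymptotically indistinguishable from a perturbed training subpopulation of mass $1/K$. The equivalence holds up to an arbitrarily small change in the perturbation intensity. It identifies the optimal $K$ at all but countably many intensities, and this constant is the same for the total variation, Brier and Hellinger losses. The proof rests on a closure theorem: every continuous function of finitely many perturbed models is uniformly close to a single, slightly less perturbed, bounded function, with constants independent of the context length.

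*Keywords and phrases:* coverage, distribution shift, extrapolation, large language models, perturbation.

## 1 Introduction

### 1.1 Overview

Cen, Zhu, Shen and Shi (2026a) proposed to edit the prefix at random before each next-token prediction, in training and in deployment. They reported better out-of-domain generation and began a theory of when two perturbed models that agree on the training corpus must also agree elsewhere.

That theory does not reach the intensities used in practice. Suppose each token is replaced with probability $\beta$. Their extrapolability theorem requires a test prefix to have exactly the same perturbation law as some training prefix. This never happens for distinct prefixes when $\beta<1$. Their robustness bound at Hamming distance $\delta$ is $2\min\{(1-\beta)\delta,1\}$, which exceeds one at $\delta=1$ whenever $\beta<1/2$. Their language experiments use intensity $0.025$.

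This paper gives a necessary and sufficient condition at every intensity. Individual test prefixes need not resemble individual training prefixes. What matters is whether the law of one perturbed test prefix can be reproduced by perturbing a reweighted training distribution.

### 1.2 Motivation

Write $T$ for the perturber, and $\mu,\nu$ for the training and test distributions. If $\mu T\approx\nu T$, the *average prediction* of any perturbed model is about the same under $\mu$ and $\nu$. Its *error*, however, is a nonlinear function of a prediction that has already been averaged over perturbations.

Squared error, for example, is an expectation over two independent perturbations of the same prefix. Two copies carry much more information than one: a token masked with probability $0.025$ is missing from both with probability $0.000625$. They may therefore separate $\mu$ from $\nu$ perfectly when one copy cannot separate them at all. We show that the error of a perturbed model cannot exploit this information. One copy, at any strictly smaller intensity, controls it.

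### 1.3 Related works

The perturbed model is inspired by engression (Shen and Meinshausen, 2025). Cen et al. (2026b) extend it to learned perturbations and prove consistency of their estimator.

General transfer bounds are stated through discrepancies (Mansour et al., 2009; Ben-David et al., 2010) or through the class-restricted error ratio of Dong and Ma (2023). These are suprema over the model class, and the difficulty is to evaluate them. Bounds are known for structured classes, such as additive models (Dong and Ma, 2023) and low-degree polynomials (Kalavasis et al., 2024). We evaluate the error ratio, allowing a vanishing additive term, for the full perturbed class and arbitrary distributions. Kumar et al. (2022) certify input-randomized models under Wasserstein shifts. Their criterion is linear in the base model's score, so the difficulty above does not arise.

Two of our tools have clear precedents. We decompose functions by noise sensitivity (O'Donnell, 2014). Under one fixed product measure, Lipschitz functions of noise-stable functions are again noise-stable; see Benjamini et al. (1999) and Tsirelson (2004) for this theory. Our closure theorem instead holds uniformly over inputs and nearly preserves the noise level. We also use analytic continuation from a disc tangent to the unit circle. That step is taken from lossy population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017).

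### 1.4 Contribution and organization

We establish five properties.

- **Transfer** (Theorem 1). Inner products of perturbed models obey a length-free inequality that involves only one perturbed prefix.
- **Closure** (Theorem 2). Perturbed models are approximately closed under all continuous operations.
- **Exactness** (Theorem 3). The best ratio of test error to training error equals a coverage constant that involves neither the models nor the loss.
- **Finite-length control** (Theorem 4). For the Brier loss, the worst extrapolation gap lies between two powers of the coverage deficiency.
- **Extrapolability** (Theorem 5). We also determine when vanishing training error forces vanishing test error. This is up to a factor two in intensity in general, and up to an arbitrarily small change when the training distribution is itself slightly noisy.

Section 2 defines the models, Section 3 states the results, Section 4 gives an example, and Section 5 concludes. All proofs are in the Supplement.

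## 2 Methodology

### 2.1 Models and errors

Let $\mathcal V$ be a finite vocabulary with $|\mathcal V|\ge2$. Let $\Delta$ be the set of distributions on $\mathcal V$, and $\mathcal X^*$ the set of finite token sequences. For a kernel $T$, a bounded function $f$ and a finite signed measure $\sigma$ on $\mathcal X^*$, write
$$Tf(x)=\sum_yT(y|x)f(y),\qquad \sigma T(y)=\sum_x\sigma(x)T(y|x),\qquad \sigma(f)=\sum_x\sigma(x)f(x).$$
Put $\|\sigma\|=\sum_x|\sigma(x)|$ and $\mathbb{TV}(\mu,\nu)=\|\mu-\nu\|/2$.

A *base model* is any map $P:\mathcal X^*\to\Delta$. Its perturbed version at intensity $\beta$ is $T_\beta P$. For two base models $P,P'$, such as a fitted model and the truth, the error under a prefix distribution $\mu$ is
$$\mathcal R_\mu=\sum_x\mu(x)\,\ell\{T_\beta P(x),T_\beta P'(x)\}.$$
Unless stated otherwise, $\ell(p,p')=\tfrac12\|p-p'\|_2^2$, which we call the Brier loss.

### 2.2 Perturbation design

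Fix a distribution $Q_0$ on $\mathcal V$ and a stochastic matrix $E$ on $\mathcal V$, which serves as a synonym table. For $\beta\in(0,1)$, the perturber $T_\beta$ is one of the following. Edits are independent across tokens or gaps.

- **(R) Replacement.** Each token is replaced, with probability $\beta$, by a draw from $Q_0$. If $Q_0$ is a point mass at a token $\bot$, this is *masking*.
- **(D) Deletion.** Each token is deleted with probability $\beta$.
- **(I) Insertion.** Each gap, including both ends, receives $k\ge0$ draws from $Q_0$ with probability $(1-\beta)\beta^k$.
- **(S) Synonym substitution.** Each token takes a Poisson number of steps of the chain $E$, with mean $-\log(1-\beta)$.

In (D) and (I) the locations of the edits are not observed. In all four cases,
$$T_\beta=T_\alpha T_\gamma\qquad\text{whenever }1-\beta=(1-\alpha)(1-\gamma).\tag{2.1}$$
Throughout, $0<\alpha<\beta<1$, and $\gamma$ is defined by (2.1).

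## 3 Theoretical analysis

### 3.1 Definition and basic properties

For $K\ge1$, let $\mathcal M_K$ be the set of probability distributions $\mu'\le K\mu$. These are the subpopulations of $\mu$ with mass at least $1/K$.

**Definition 1 (Coverage deficiency).**
$$d_K(\beta)=\inf_{\mu'\in\mathcal M_K}\mathbb{TV}(\nu T_\beta,\mu'T_\beta).$$

Suppose $\mu$ is uniform on a corpus $\mathcal X$ and $K=|\mathcal X|$. Then $d_K(\beta)$ is the distance from $\nu T_\beta$ to the convex hull of $\{T_\beta(\cdot|x):x\in\mathcal X\}$. Small deficiency is thus a distributional form of Assumption 2 of Cen et al. (2026a).

**Proposition 1 (Basic properties).** *The deficiency is nonincreasing in $K$ and in $\beta$. There are $f:\mathcal X^*\to[0,1]$ and $t\in[0,1]$ such that $g=T_\beta f$ satisfies*
$$d_K(\beta)=\nu(g)-\max_{\mu'\in\mathcal M_K}\mu'(g)=\nu(g)-t-K\mu\{(g-t)_+\}.$$

### 3.2 Structure of the perturbed model class

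**Theorem 1 (Transfer).** *There is $\theta\in(0,1]$ such that, for every finite signed measure $\sigma$, every $k$, and all $f,g:\mathcal X^*\to\mathbb R^k$ with Euclidean norm at most one everywhere,*
$$\big|\sigma\big(\langle T_\beta f,T_\beta g\rangle\big)\big|\le\|\sigma\|^{1-\theta}\,\|\sigma T_\alpha\|^{\theta}.\tag{3.1}$$
*For (R), (D) and (I), one may take $\theta=\min\{1,\beta/\alpha-1\}$. For (S), $\theta$ depends only on $E,\alpha,\beta$.*

The inequality does not depend on the prefix length. For (R), (D) and (I) it does not depend on the vocabulary either.

It does use the form of the perturber. Consider the channel $W$ that sends token $j\in\{0,1,2\}$ to $1$ with probability $j/2$, and to $0$ otherwise. Then $\sigma=\delta_0-2\delta_1+\delta_2$ has $\sigma W=0$, yet $\sigma\{(Wf)^2\}\ne0$ whenever $f(0)\ne f(1)$.

The exponent must also fall below one as $\alpha$ approaches $\beta$.

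**Proposition 2 (Threshold for linear transfer).** *For masking with $|\mathcal V|\ge3$, inequality (3.1) holds with $\theta=1$ if $\alpha\le\beta/(2-\beta)$. If $\alpha>\beta/(2-\beta)$, it fails with $\theta=1$ even after multiplying the right side by any constant.*

**Theorem 2 (Closure).** *Let $\Phi:[-1,1]^k\to\mathbb R$ be continuous, and let $\varepsilon>0$. There is $C<\infty$ such that every $f:\mathcal X^*\to[-1,1]^k$ admits $h:\mathcal X^*\to[-C,C]$ with*
$$\sup_{x\in\mathcal X^*}\big|\Phi\{T_\beta f(x)\}-T_\alpha h(x)\big|\le\varepsilon.$$
*The constant depends only on $\Phi,\varepsilon,\alpha,\beta$, and on $E$ in case (S).*

The supremum runs over prefixes of all lengths. Thus the law of one slightly cleaner prefix approximately determines the joint law of the predictions of any fixed number of perturbed models.

### 3.3 Extrapolation guarantees

Call a loss $\ell:\Delta^2\to[0,\infty)$ *regular* if it is continuous and
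$$\ell(p_0+tw,p_0)=\{c+o(1)\}|t|^q\qquad(t\to0)$$
for some $c,q>0$ and some $p_0,w$ with $p_0\pm w\in\Delta$. Examples are total variation, the Brier loss, squared Hellinger distance, and Kullback–Leibler divergence after label smoothing.

Fix the vocabulary and the perturber family. Let $(\mu_n,\nu_n)$ be any sequence of training and test distributions, for instance on prefixes of growing length. Define the *extrapolation constant* and the *coverage constant* by
$$\kappa_\ell(\beta)=\inf\Big\{K\ge1:\ \limsup_{n}\,\sup_{P,P'}\,(\mathcal R_{\nu_n}-K\mathcal R_{\mu_n})\le0\Big\},$$
$$\Gamma(\beta)=\inf\{K\ge1:\ d_K(\beta)\to0\text{ along }(\mu_n,\nu_n)\},$$
with $\inf\emptyset=\infty$.

**Theorem 3 (Exactness).** *For every regular loss and all $0<\alpha<\beta<\beta'<1$,*
$$\Gamma(\beta')\le\kappa_\ell(\beta)\le\Gamma(\alpha).$$
*Consequently, outside a countable set of intensities that does not depend on $\ell$,*
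$$\kappa_\ell(\beta)=\Gamma(\beta).$$

This is the main result. The upper bound holds for every architecture and every training algorithm. The lower bound shows that any better guarantee must restrict the base model.

For the Brier loss there is a nonasymptotic counterpart. Define the *extrapolation gap*
$$\mathcal G_K(\beta)=\sup_{P,P'}\Big(\mathcal R_\nu-\max_{\mu'\in\mathcal M_K}\mathcal R_{\mu'}\Big).$$

**Theorem 4 (Finite-length control).** *For all $\mu,\nu$ and $K\ge1$, with $\theta$ as in Theorem 1,*
$$\tfrac12\,d_K(\beta)^2\le\mathcal G_K(\beta)\le2\,d_K(\alpha)^\theta.$$
*In particular, every pair of base models satisfies $\mathcal R_\nu\le K\mathcal R_\mu+2d_K(\alpha)^\theta$.*

We finally drop the requirement that the dependence on training error be linear. Let
$$\mathcal U_\beta(\eta)=\sup\{\mathcal R_\nu:\ P,P'\text{ satisfy }\mathcal R_\mu\le\eta\}.$$
At $\eta=0$, this is the extrapolation uncertainty of Cen et al. (2026a), measured in Brier loss and averaged over test prefixes. Define
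$$\bar d_K(\beta)=\inf_{|\pi|\le K\mu}\|(\nu-\pi)T_\beta\|,\qquad e_K(\beta)=\sum_y\{\nu T_\beta(y)-K\mu T_\beta(y)\}_+,$$
where $\pi$ ranges over signed measures. Put $\bar d_\infty=\inf_K\bar d_K$.

**Theorem 5 (Extrapolability).**

*(i) For (R), (D) and (I), and arbitrary $\mu,\nu$,*
$$\bar d_K(\beta)^2\le\mathcal U_\beta(1/K),\qquad\mathcal U_\beta(\eta)\le K\eta+\bar d_K(\beta/2),$$
*and $\bar d_\infty(\beta)^2\le\mathcal U_\beta(0)\le\bar d_\infty(\beta/2)$.*

*(ii) For any of the four perturbers, suppose $\mu=\mu_0T_\tau$ for some distribution $\mu_0$ and some $\tau\in(0,1)$. There is $\rho>0$, depending only on the perturber family and $\tau,\alpha,\beta$, such that*
$$e_K(\beta)^2\le\mathcal U_\beta(1/K),\qquad\mathcal U_\beta(\eta)\le K\eta^\rho+e_K(\alpha).$$

Part (ii) applies when training prefixes carry any fixed positive rate of random edits. Recall that $\lim_K\limsup_ne_K(\beta)=0$ is equivalent to contiguity of $\nu_nT_\beta$ with respect to $\mu_nT_\beta$. So vanishing training error forces vanishing test error if contiguity holds at some $\alpha<\beta$, and only if it holds at $\beta$.

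## 4 An example

Take $\mathcal V=\{0,1,\bot\}$ with masking, and fix $c\in(0,1)$.

**Proposition 3 (Extrapolation at linear distance).** *There are distributions $\mu_L,\nu_L$ on $\{0,1\}^L$ with the following properties as $L\to\infty$.*

1. *Their supports are at Hamming distance at least $c'L$, for some $c'>0$.*
2. *For every regular loss, $\kappa_\ell(\beta)=1$ if $\beta>c$, and $\kappa_\ell(\beta)=\infty$ if $\beta<c$.*
3. *If $\beta<\sqrt c$, two independent perturbations of one prefix distinguish $\mu_L$ from $\nu_L$ with probability tending to one.*
4. *Let $\beta<\sqrt c$, and allow the output alphabet of the base models to grow with $L$. Then two perturbed models can agree on every training prefix and be at total variation distance $1-o(1)$ on every test prefix.*

With $c=0.02$, intensity $0.025$ gives extrapolation with the best possible constant. By part 1, the perturbation laws of any single training prefix and any single test prefix are nearly singular, so prefix-by-prefix bounds give nothing. By part 3, comparing pairs of perturbations gives nothing either. Part 4 shows that Theorem 3 needs a fixed output alphabet. Theorem 4 does not, because $k$ is arbitrary in Theorem 1.

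## 5 Concluding remarks

Perturbation makes a language model extrapolate exactly across those shifts that it reduces to a reweighting of the training distribution. Neither identifiability of the base model nor overlap of supports is needed. Conversely, if the shift survives perturbation, a guarantee must come from restrictions on the base model.

The errors studied here compare two perturbed models, as in Cen et al. (2026a), and the lower bounds use unrestricted base models. Three questions remain open. We do not know whether some form of (3.1) holds at $\alpha=\beta$, or whether the factor two in Theorem 5(i) is necessary. Our insertions also come from a fixed distribution, so the insertion of prefix-dependent synonyms used in the experiments of Cen et al. (2026a) is not covered.

---

# Supplement

## S1 Auxiliary results

We use the following case of the minimax theorem of Sion (1958). For a function on a product of convex sets that is affine and continuous in each argument, the infimum and supremum may be exchanged if one set is compact. Our compact set is always a set $[a,b]^{\mathcal X^*}$ with the product topology. On it, $f\mapsto\sigma(Tf)$ is continuous by dominated convergence.

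A complex bilinear form $B$ is *dominated* by a distribution $p$ if
$$|B(f,g)|\le\|f\|_{L^2(p)}\|g\|_{L^2(p)}.$$
Domination is preserved by images under a map, and by mixtures (Cauchy–Schwarz). It is preserved by tensor products because Hilbert space operator norms multiply. We identify forms with operators on $L^2(p)$. The notation $1\oplus A$ means the identity on constants and $A$ on their orthogonal complement.

For $0<r<1$, let $D_r=\{z\in\mathbb C:|z-(1-r)|<r\}$.

**Lemma 1 (Complex couplings).** *There are $r\in(0,1)$, forms $F_x^z$ for $|z|<1$ dominated by $T_\beta(\cdot|x)$, and forms $M_y^z$ for $z\in D_r$ dominated by $T_\gamma(\cdot|y)$, such that for all bounded $f,g$:*

*(a) $F_x^z(f,g)$ is holomorphic in $z$;*

*(b) $F_x^0(f,g)=T_\beta f(x)\,T_\beta g(x)$;*

*(c) $F_x^z=\sum_yT_\alpha(y|x)M_y^z$ for $z\in D_r$.*

*One may take $r=\gamma/\beta$ for (R) and (D), and $r=1-\alpha/\beta$ for (I). For (S), $r$ depends only on $E,\alpha,\beta$.*

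**Lemma 2 (Interpolation).** *For $\tau\in(0,1)$ there is $\rho\in(0,1]$, depending only on the perturber family and $\tau,\alpha,\beta$, such that every $f:\mathcal X^*\to\mathbb R^k$ with $\|f\|_2\le1$ satisfies, pointwise,*
$$T_\tau T_\alpha\big(\|T_\gamma f\|_2^2\big)\le\big\{T_\tau\big(\|T_\beta f\|_2^2\big)\big\}^\rho.$$

## S2 Proofs of lemmas

### Proof of Lemma 1

Put $\zeta=1-z$. Then $z\in D_r$ if and only if $|\zeta|^2<2r\operatorname{Re}\zeta$.

For (R) and (S), let $W_\beta$ be the one-token kernel. Define
$$I_{\beta,v}(f,g)=W_\beta(fg)(v),\qquad C_{\beta,v}(f,g)=I_{\beta,v}(f,g)-W_\beta f(v)\,W_\beta g(v).$$
It suffices to construct one-token forms $k_v^z,m_u^z$ with the required properties and to take tensor products over positions.

**Replacement.** Let $\tilde f=f-Q_0(f)$, $a_v(f,g)=\tilde f(v)\tilde g(v)$ and $b(f,g)=Q_0(\tilde f\tilde g)$. Then
$$C_{\beta,v}=\beta\{(1-\beta)a_v+b\}.$$
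Set $k_v^z=I_{\beta,v}-\zeta C_{\beta,v}$. This is the operator $1\oplus z$, so it is dominated and satisfies (a) and (b). Next set
$$H_u=\beta\big[(1-\gamma)a_u+\{1-\alpha(1-\gamma)\}b\big],\qquad m_u^z=I_{\gamma,u}-\zeta H_u.$$
Since $\sum_uW_\alpha(u|v)a_u=(1-\alpha)a_v+\alpha b$, we have $\sum_uW_\alpha(u|v)H_u=C_{\beta,v}$. This gives (c).

Moreover, $0\preceq H_u\preceq(\beta/\gamma)C_{\gamma,u}$. So on $L^2\{W_\gamma(\cdot|u)\}$, the form $m_u^z$ is a normal operator with eigenvalues $1-\zeta\xi$, where $0\le\xi\le1/r$ and $r=\gamma/\beta$. These have modulus at most one for $z\in D_r$.

**Deletion.** Adjoin a new token $\bot$, use the preceding forms with $Q_0=\delta_\bot$, and take their images under the map that erases every $\bot$. Here $m_\bot^z(f,g)=f(\bot)g(\bot)$. Hence the image of $M_y^z$ depends on $y$ only through its erased version, and (c) holds for the deletion kernel.

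**Synonym substitution.** Let $\mathcal V_v$ be the set of tokens reachable from $v$ under $E$, including $v$. It is the support of $W_\beta(\cdot|v)$ at every intensity. The inverse $W_\alpha^{-1}$ exists and is a power series in $E$, so its row $u$ is supported in $\mathcal V_u$.

Let $G_v=\sum_uW_\alpha(u|v)C_{\gamma,u}$, regarded as an operator on $L^2\{W_\beta(\cdot|v)\}$. It is positive semidefinite. Its kernel consists of the constants, because of the term $u=v$. Choose $\xi_0>0$ no larger than any nonzero eigenvalue of any $G_v$. Define $k_v^z=\phi_z(G_v)$, where
$$\phi_z(0)=1,\qquad\phi_z(\xi)=z\exp\{-\zeta(\xi/\xi_0-1)\}\quad(\xi\ge\xi_0).$$
Then $|\phi_z|\le1$ for $|z|<1$, and (a) and (b) hold. Taylor expansion gives
$$k_v^z=I_{\beta,v}-\zeta G_v/\xi_0+\zeta^2\Xi_v^z.$$
The forms $\Xi_v^z$ are uniformly bounded and involve only values on $\mathcal V_v$. They vanish when either argument is constant there.

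Define $m_u^z=\sum_vW_\alpha^{-1}(v|u)k_v^z$, so that (c) holds. Then
$$m_u^z=I_{\gamma,u}-\zeta C_{\gamma,u}/\xi_0+\zeta^2\sum_{v\in\mathcal V_u}W_\alpha^{-1}(v|u)\,\Xi_v^z.$$
Since $\mathcal V_v\subseteq\mathcal V_u$ in this sum, $m_u^z=1\oplus A$ on $L^2\{W_\gamma(\cdot|u)\}$, where
$$\|A\|\le|1-\zeta/\xi_0|+C_1|\zeta|^2\le1-\operatorname{Re}\zeta/\xi_0+C_2|\zeta|^2.$$
The constants depend only on $E,\alpha,\beta$. The last bound is at most one on $D_r$ if $r\le1/(2C_2\xi_0)$.

**Insertion.** We identify a matrix indexed by pairs of words with a formal series. Series are multiplied by concatenating in both coordinates, and a series is invertible when its constant term is nonzero. A product of positive semidefinite matrices in this algebra is positive semidefinite, since it is the image of their tensor product under concatenation. Let
$$\mathbf a=\sum_vQ_0(v)(v,\emptyset),\qquad\mathbf b=\sum_vQ_0(v)(\emptyset,v),\qquad\mathbf d=\sum_vQ_0(v)(v,v),$$
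$$\mathbf e=(1-\mathbf a)(1-\mathbf b),\qquad\mathbf c=\mathbf d-\mathbf a\mathbf b.$$
The matrix $\mathbf e$ is an outer square and $\mathbf c$ is a covariance matrix, so both are positive semidefinite. With $\lambda=\lambda_\beta=\beta/(1-\beta)$, define
$$B_\beta^{s,t}=\{1+\lambda-\lambda\mathbf d+(1-s)\lambda(1+\lambda)\mathbf e+(1-t)\lambda\mathbf c\}^{-1},\qquad|s|,|t|\le1.$$

Let $p_\beta$ be the law of the word inserted in one gap. Then $B_\beta^{1,1}$ is the diagonal matrix of $p_\beta$. Expanding a product shows that
$$N:=B_\beta^{0,0}=\{(1+\lambda-\lambda\mathbf a)(1+\lambda-\lambda\mathbf b)\}^{-1}=p_\beta\otimes p_\beta.$$

Write $B_\beta^{s,t}=\sum_{m,j}s^mt^j\Pi_{mj}$ for the Taylor expansion. Each entry is a polynomial divided by a power of $1+(1-s)\lambda$, so the expansion converges absolutely for $|s|,|t|\le1$. By the Neumann series, each $\Pi_{mj}$ is a finite sum of products of $N$, $\lambda(1+\lambda)\mathbf e$ and $\lambda\mathbf c$. It is therefore positive semidefinite. Also $\sum_{m,j}\Pi_{mj}=B_\beta^{1,1}$. Cauchy–Schwarz now shows that $B_\beta^{s,t}$ is dominated by $p_\beta$, first on finitely supported functions and then by density.

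Now insert a word with law $p_\alpha$ into a gap, in both coordinates, and put $B=B_\gamma^{s,t}$ in each resulting gap. The result is
$$\sum_{n\ge0}(1-\alpha)\alpha^nB(\mathbf dB)^n=\{(1+\lambda_\alpha)B^{-1}-\lambda_\alpha\mathbf d\}^{-1}=B_\beta^{s^*,t^*}.\tag{S1}$$
The last equality follows by comparing coefficients and using $1+\lambda_\beta=(1+\lambda_\alpha)(1+\lambda_\gamma)$. The parameters are
$$1-s^*=r(1-s),\qquad1-t^*=r'(1-t),$$
$$r=\frac{\lambda_\gamma}{\lambda_\beta}=1-\frac\alpha\beta,\qquad r'=\frac{(1+\lambda_\alpha)\lambda_\gamma}{\lambda_\beta}\in[r,1).$$
At $s=t=1$, this also verifies (2.1) for insertion.

For $x=(x_1,\dots,x_L)$, set
$$F_x^z=B\,(x_1,x_1)\,B\cdots(x_L,x_L)\,B,\qquad B=B_\beta^{z,z}.$$
Define $M_y^z$ in the same way from $B_\gamma^{1-\zeta/r,\,1-\zeta/r'}$. Both parameters lie in the unit disc when $z\in D_r$. These forms are images of tensor products, so they are dominated as required. For finitely supported functions, (a) and (b) are immediate, and (c) is (S1) applied in each gap of $x$. Domination extends all three properties to bounded functions. ∎

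### Proof of Lemma 2

Let $1-b=(1-\tau)(1-\beta)$. For $0<a<b$, define $a'$ by $(1-a)(1-a')=1-b$, and let
$$V_{x,a}(f)=T_a(\|T_{a'}f\|_2^2)(x).$$
With $a_0=\tau$ and $1-a_1=(1-\tau)(1-\alpha)$, the claim reads $V_{x,a_1}(f)\le V_{x,a_0}(f)^\rho$.

We first find $0<z_-\le z_+<1$, independent of $x$ and $f$, and weights $w_j\ge0$ with $\sum_jw_j\le1$, such that
$$V_{x,a_0}(f)\ge\sum_jw_jz_-^j,\qquad V_{x,a_1}(f)\le\sum_jw_jz_+^j.\tag{S2}$$

Case (S) includes (R), and it includes (D) after adjoining $\bot$. In this case $V_{x,a}$ is a tensor product of the one-token forms $W_a\{(W_{a'}f)^2\}(v)$. Each equals $1\oplus A_{v,a}$ on $L^2\{W_b(\cdot|v)\}$. We have $A_{v,a}\prec I$ by the argument used for $G_v$ above. We have $A_{v,a}\succ0$ because $W_{a'}$ is invertible on functions on $\mathcal V_v$. There are finitely many tokens, so all eigenvalues for $a\in\{a_0,a_1\}$ lie in some interval $[z_-,z_+]\subset(0,1)$. Tensor products preserve the order of positive semidefinite forms. Thus (S2) holds, where $\sum_jw_jz^j$ is the form $\bigotimes(1\oplus z)$ evaluated at $(f,f)$ and summed over the coordinates of $f$.

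For (I), identity (S1) at $s=t=0$ shows that each gap contributes $B_b^{s^*,t^*}$, with $s^*,t^*\in(0,1)$. Since the $\Pi_{mj}$ are positive semidefinite, this form lies between $B_b^{z_-,z_-}$ and $B_b^{z_+,z_+}$ for suitable $z_\pm$. Thus (S2) holds again, with $w_j$ the Taylor coefficients of the form built from $B_b^{z,z}$.

In both cases $\sum_jw_j=T_b(\|f\|_2^2)(x)\le1$. Put $\rho=\log z_+/\log z_-$. Hölder's inequality gives $\sum_jw_jz_+^j\le(\sum_jw_jz_-^j)^\rho$. ∎

## S3 Proofs of theorems

### Proof of Theorem 1

Define
$$A(z)=\sum_x\sigma(x)\sum_{j=1}^kF_x^z(f_j,g_j).$$
By domination and Cauchy–Schwarz, the inner sum has modulus at most one. Hence $A$ is holomorphic on the unit disc and $|A|\le\|\sigma\|$ there. By Lemma 1(b), $A(0)=\sigma(\langle T_\beta f,T_\beta g\rangle)$. By Lemma 1(c), on $D_r$,
$$|A(z)|=\Big|\sum_y\sigma T_\alpha(y)\sum_jM_y^z(f_j,g_j)\Big|\le\|\sigma T_\alpha\|.$$

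If $r\ge1/2$, then $0$ lies in the closure of $D_r$, and (3.1) holds with $\theta=1$.

Otherwise use the map $w=(1+z)/(1-z)$. It sends the unit disc to $\{\operatorname{Re}w>0\}$, the disc $D_r$ to $\{\operatorname{Re}w>(1-r)/r\}$, and $0$ to $1$. Apply Hadamard's three-lines theorem on the strip $\varepsilon\le\operatorname{Re}w\le(1-r)/r$ and let $\varepsilon\downarrow0$. This gives (3.1) with $\theta=r/(1-r)$.

For (R), (D) and (I), we have $r\ge1-\alpha/\beta$, so $r/(1-r)\ge\beta/\alpha-1$. Since $\|\sigma T_\alpha\|\le\|\sigma\|$, decreasing $\theta$ preserves (3.1). ∎

### Proof of Theorem 2

Let $\|\sigma\|\le1$, and let $f_1,\dots,f_m$ be real functions bounded by one. Choose $\alpha=\beta_0<\beta_1<\dots<\beta_m=\beta$, and let $\theta_j$ be the exponent of Theorem 1 for the pair $(\beta_{j-1},\beta_j)$. Put
$$\sigma_j(x)=\sigma(x)\prod_{i\le j}T_\beta f_i(x),$$
so that $\|\sigma_j\|\le1$. By (2.1), $T_\beta f_j=T_{\beta_j}f_j'$ for some $|f_j'|\le1$. Theorem 1 gives
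$$\|\sigma_jT_{\beta_j}\|=\sup_{|g|\le1}\sigma_{j-1}\big(T_{\beta_j}f_j'\cdot T_{\beta_j}g\big)\le\|\sigma_{j-1}T_{\beta_{j-1}}\|^{\theta_j}.$$
By induction,
$$\Big|\sigma\Big(\prod_{i\le m}T_\beta f_i\Big)\Big|=|\sigma_m(1)|\le\|\sigma_mT_\beta\|\le\|\sigma T_\alpha\|^{\theta_1\cdots\theta_m}.$$
For the empty product, $|\sigma(1)|\le\|\sigma T_\alpha\|$.

Approximate $\Phi$ uniformly within $\varepsilon/2$ by a polynomial, and apply these bounds to its monomials. There are $C_0,\vartheta>0$ and $C<\infty$, independent of $f$ and $\sigma$, such that
$$|\sigma\{\Phi(T_\beta f)\}|\le\varepsilon/2+C_0\|\sigma T_\alpha\|^\vartheta\le\varepsilon+C\|\sigma T_\alpha\|.$$
By the minimax theorem,
$$\min_{|h|\le C}\ \sup_{\|\sigma\|\le1}\sigma\{\Phi(T_\beta f)-T_\alpha h\}=\sup_{\|\sigma\|\le1}\big[\sigma\{\Phi(T_\beta f)\}-C\|\sigma T_\alpha\|\big]\le\varepsilon.$$
The inner supremum on the left is the uniform norm. ∎

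### Proof of Theorem 3

**Upper bound.** Let $K>\Gamma(\alpha)$. Choose distributions $\mu_n'\le K\mu_n$ with $\|(\nu_n-\mu_n')T_\alpha\|\to0$. Extend $\ell$ continuously to $[-1,1]^{2|\mathcal V|}$ and apply Theorem 2 to $f=(P,P')$. Uniformly in $P,P'$,
$$\mathcal R_{\nu_n}\le\mathcal R_{\mu_n'}+2\varepsilon+C\|(\nu_n-\mu_n')T_\alpha\|\le K\mathcal R_{\mu_n}+2\varepsilon+o(1).$$
As $\varepsilon$ is arbitrary, $\kappa_\ell(\beta)\le K$.

**Lower bound.** Fix $K\ge1$, and suppose $d_K(\beta')\ge d>0$ along a subsequence. Take $f_n,t_n$ from Proposition 1 and put $a_n=\{T_{\beta'}(f_n-t_n)\}_+$. Then
$$\nu_n(a_n)-K\mu_n(a_n)\ge d.$$
Let $\varepsilon=d/\{4(K+1)\}$. Apply Theorem 2 at the intensities $\beta<\beta'$, with $\Phi(y)=(y_+)^{1/q}$. Since $|\cdot|^q$ is uniformly continuous on bounded sets, we obtain $C$ independent of $n$, and functions $|h_n|\le C$, with
$$\big|\,|T_\beta h_n|^q-a_n\big|\le\varepsilon.$$
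By regularity, there is $\eta\in(0,1/C]$ such that
$$\big|\ell(p_0+\eta yw,p_0)-c\eta^q|y|^q\big|\le c\eta^q\varepsilon\qquad(|y|\le C).$$
The base models $P_n=p_0+\eta h_nw$ and $P_n'=p_0$ then satisfy
$$\mathcal R_{\nu_n}-K\mathcal R_{\mu_n}\ge c\eta^q\{d-2(K+1)\varepsilon\}=c\eta^qd/2$$
along the subsequence. So any $K$ admissible in the definition of $\kappa_\ell(\beta)$ must have $d_K(\beta')\to0$. This proves $\Gamma(\beta')\le\kappa_\ell(\beta)$.

Finally, $\Gamma:(0,1)\to[1,\infty]$ is monotone, so it has at most countably many discontinuities. At every other $\beta$, let $\alpha\uparrow\beta$ and $\beta'\downarrow\beta$. ∎

### Proof of Theorem 4

Put $f=(P-P')/\sqrt2$. Then $\|f\|_2\le1$, and the loss equals $\|T_\beta f\|_2^2$. For $\mu'\in\mathcal M_K$, Theorem 1 with $\sigma=\nu-\mu'$ gives
$$\mathcal R_\nu-\mathcal R_{\mu'}\le2\,\mathbb{TV}(\nu T_\alpha,\mu'T_\alpha)^\theta.$$
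Taking the infimum over $\mu'$ proves the upper bound. The final assertion follows from $\mathcal R_{\mu'}\le K\mathcal R_\mu$.

For the lower bound, let $d=d_K(\beta)$ and $a=d/2$, and take $f,g$ from Proposition 1. Let $\delta_1,\delta_2$ be point masses at two distinct tokens. Set
$$P'=\delta_2,\qquad P=\delta_2+(1-a+af)(\delta_1-\delta_2).$$
The loss is $(1-a+ag)^2$. Every $\mu'\in\mathcal M_K$ has $\nu(g)-\mu'(g)\ge d$, and hence $\mu'(g^2)\le\mu'(g)\le1-d$. Therefore
$$\mathcal R_\nu-\mathcal R_{\mu'}\ge2a(1-a)d-a^2(1-d)=d^2(3-d)/4\ge d^2/2.\qquad∎$$

### Proof of Theorem 5

For a real function $|f|\le1$, the base models $\frac12(\delta_1+\delta_2)\pm\frac f2(\delta_1-\delta_2)$ have loss $(T_\beta f)^2$. We use this pair in all lower bounds.

**(i)** Let $|\pi|\le K\mu$. Theorem 1 with $\alpha=\beta/2$ has $\theta=1$. Applied to $\sigma=\nu-\pi$, it gives
$$\mathcal R_\nu\le K\mathcal R_\mu+\|(\nu-\pi)T_{\beta/2}\|.$$
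This proves both upper bounds. By the minimax theorem,
$$\bar d_K(\beta)=\max_{|f|\le1}\{\nu(T_\beta f)-K\mu(|T_\beta f|)\}.$$
A maximizer $f_K$ has $\mu(|T_\beta f_K|)\le1/K$ and $\nu(T_\beta f_K)\ge\bar d_K(\beta)$. So $\mathcal R_\mu\le1/K$ and $\mathcal R_\nu\ge\bar d_K(\beta)^2$. A pointwise subsequential limit of $f_K$ as $K\to\infty$ gives the lower bound at $\eta=0$.

**(ii)** For the lower bound, let $f$ be the indicator of $\{\nu T_\beta>K\mu T_\beta\}$. Then $\mu(T_\beta f)\le1/K$ and $\nu(T_\beta f)\ge e_K(\beta)$.

For the upper bound, let $f=(P-P')/\sqrt2$. Jensen's inequality and the definition of $e_K$ give
$$\mathcal R_\nu\le\nu T_\alpha(\|T_\gamma f\|_2^2)\le K\,\mu T_\alpha(\|T_\gamma f\|_2^2)+e_K(\alpha).$$
Integrate Lemma 2 against $\mu_0$ and use the concavity of $y\mapsto y^\rho$. This yields $\mu T_\alpha(\|T_\gamma f\|_2^2)\le\mathcal R_\mu^\rho$. ∎

## S4 Proofs of propositions

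### Proof of Proposition 1

Monotonicity in $K$ is immediate. Monotonicity in $\beta$ follows from (2.1) and data processing.

We have $\mathbb{TV}(\nu T_\beta,\mu'T_\beta)=\max_{0\le f\le1}(\nu-\mu')(T_\beta f)$. Exchange the infimum over $\mu'$ and the maximum over $f$, and let $f$ attain the outer maximum.

Choose $t\in[0,1]$ with $\mu(g>t)\le1/K\le\mu(g\ge t)$. Every $\mu'\in\mathcal M_K$ satisfies $\mu'(g)\le t+K\mu\{(g-t)_+\}$. Equality holds when $\mu'=K\mu$ on $\{g>t\}$ and the remaining mass lies on $\{g=t\}$. ∎

### Proof of Proposition 2

The condition $\alpha\le\beta/(2-\beta)$ is equivalent to $r=\gamma/\beta\ge1/2$. So the first claim follows from the proof of Theorem 1.

For the second, label two tokens other than $\bot$ by $\pm1$. Take
$$f(\pm1)=e^{\pm i\varepsilon},\qquad f(\bot)=1,\qquad\sigma(\pm1)=\tfrac12e^{\mp i(2-\beta)\varepsilon}.$$
Then $\|\sigma\|=1$, and
$$\sigma\{(W_\beta f)^2\}=1-\tfrac12\beta(2-\beta)\varepsilon^2+O(\varepsilon^4),$$
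$$\|\sigma W_\alpha\|=1-\tfrac12\alpha(2-\beta)^2\varepsilon^2+O(\varepsilon^4).$$
If $\alpha>\beta/(2-\beta)$, the ratio of the first quantity to the second exceeds one for small $\varepsilon$. Both are multiplicative under tensor powers, so the ratio is unbounded as the length grows. A real inequality with constant $C$ would imply the complex one with constant $8C$, by splitting into real and imaginary parts. Hence no such $C$ exists. ∎

### Proof of Proposition 3

Work over $\mathbb F_2$ and let $m=\lfloor cL\rfloor$. Draw an $m\times L$ matrix $H$ and a vector $s\in\mathbb F_2^m$ independently and uniformly. Let $\mu_L$ and $\nu_L$ be uniform on $\{Hx=0\}$ and $\{Hx=s\}$.

For a set $J$ of positions, let $\mathcal A_J$ be the event that $s$ lies in the span of the columns of $H$ indexed by $J$. Counting the span gives $\Pr(\mathcal A_J)\le2^{|J|-m}$. A union bound over left null vectors gives $\Pr(\mathcal A_J^c)\le2^{m-|J|}$.

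Choose $c'\in(0,1/2)$ with binary entropy below $c$. By a union bound, with probability tending to one, $Hx=s$ has no solution of weight at most $c'L$. By Markov's inequality, we can therefore fix $(H,s)$ for each large $L$ with this property and two more. For a random masked set $J$, the probability of $\mathcal A_J$ tends to one at intensity $c+L^{-1/3}$, and to zero at intensity $c-L^{-1/3}$. In particular $\nu_L$ is well defined, and part 1 holds. By monotonicity in $J$, the same limits hold at every fixed intensity above and below $c$.

Given $J$, the unmasked tokens have the same law under $\mu_L$ and $\nu_L$ if $\mathcal A_J$ holds. Otherwise their laws have disjoint supports. So $\Gamma(\beta)=1$ for $\beta>c$ and $\Gamma(\beta)=\infty$ for $\beta<c$. Theorem 3 gives part 2. Merging two independent perturbations gives masking at intensity $\beta^2$, which proves part 3.

For part 4, a base model that receives masked set $J$ draws an independent copy $J'$ and a fair index $j\in\{1,2\}$. It sets $J_j=J$ and $J_{3-j}=J'$. Then $j$ is independent of $(J_1,J_2)$.

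With probability tending to one, $\mathcal A_{J_1\cap J_2}$ fails. In that case there is $y$ with $y^\top s=1$ such that $H^\top y$ vanishes on $J_1\cap J_2$. Write $H^\top y=a_1+a_2$, with $a_i$ vanishing on $J_i$, and make all these choices as functions of $(J_1,J_2)$ alone. The model can compute $b=\langle a_j,x\rangle$ from its unmasked tokens. If $\mathcal A_{J_1\cap J_2}$ holds, it sets $b=0$.

Let $P$ output $(J_1,J_2,b,j)$, and let $P'$ output $(J_1,J_2,b,3-j)$. On a training prefix, $\langle a_1,x\rangle=\langle a_2,x\rangle$, so the two output laws coincide. On a test prefix these inner products differ, so the two laws have disjoint supports outside an event of vanishing probability. ∎
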